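# Minimax Regret of Noise-contrastive Online Learning with a Hidden or Public History

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise-contrastive change point detection trains a discriminator online to separate new observations from the pre-change distribution, which is known only through a history of $\tau$ samples. We determine the minimax regret of this game. If the new observations are arbitrary but do not depend on the history, the regret over $T$ rounds against any class of pseudo-dimension $d$ is $O\big(\frac{Td}{n}\log(1+\frac nd)\big)$, where $n=\min\{\tau,T\}$. This rate is tight for logistic discriminators. It needs no bound on the parameters or the features, although the same class has linear regret in ordinary online logistic regression. If the observations may depend on the history, there is a class of VC dimension at most two on which no learner beats the constant discriminator, however long the history is. Logistic discriminators remain learnable even then.

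## 1 Introduction

In sequential change point detection, which goes back to Page (1954), a statistician observes a sample from a distribution $\mathsf p$, followed by data of a different nature, and must notice the switch quickly. When neither regime is specified in advance, the feature that separates them has to be learned on the fly. Online learning plays this role in testing by betting (Shekhar and Ramdas, 2021). For i.i.d. regimes, optimality has recently been studied by Ramdas (2026) and Bhattacharyya and Ramdas (2026).

Puchkin, Goldman, Yakovlev, Dzis and Vinogradova (2022) proposed a noise-contrastive procedure of this kind, called FALCON. For each candidate change point $\tau$, an online learner updates a logistic discriminator $D$. On receiving a point $x$, it pays, up to an additive constant,
$$
-\frac1\tau\sum_{s=1}^\tau\log D(X_s)-\log\big(1-D(x)\big). \tag{1}
$$
The regret of the learner enters their bound on the detection delay. They treat (1) as a generic exp-concave loss and obtain the regret $O(de^B\log T)$ from Hazan et al. (2007). Here $d$ is the number of features, and $B$ bounds the product of the norms of the parameter and the feature vector.

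The loss (1) is not generic, however. The opponent controls only its second term, while the first one comes from an i.i.d. sample. We ask what this asymmetry is worth: *which classes of discriminators can be learned in this game, and at what regret?*

The theory of the logarithmic loss suggests a pessimistic answer. In online logistic regression, a learner that stays in the class cannot have regret $\mathrm{poly}(B)\log T$ (Hazan et al., 2014). Improper learners achieve $O(d\log(BT))$ (Foster et al., 2018), but without a norm bound the regret is linear. For general classes the bounds involve sequential entropies (Bilodeau et al., 2020), which are large already for thresholds. The known ways around this obstacle constrain the whole sequence of features. It may be known in advance (Qian et al., 2024), i.i.d. (Wu and Szpankowski, 2026), smoothed (Bhatt et al., 2023), or, in classification, partly previewed (Livni and Singla, 2026). We impose none of these conditions on the post-change points.

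The closest model we know is prediction with abstention, where adversarial points are injected into an i.i.d. stream and labelled by a binary function from the class. Goel et al. (2023) showed that all VC classes are learnable there if the clean distribution is known. If it is unknown, polynomial error is unavoidable (Edelman and Goel, 2026; Yu and Blanchard, 2026; Blanchard et al., 2026). Our game has a labelled history, real-valued discriminators, an unbounded loss and no realizability assumption. A one-round game between a known distribution and an adversarial one was studied by El-Yaniv and Nisenson (2010). Larsen et al. (2026) showed that an adversary who sees the sample can spoil learners based on exchangeability.

Our idea is to let the history cut the class into polynomially many cells and to predict with the maximum likelihood in each cell. The loss on the opponent's points then telescopes, whatever these points are. The price is paid only on fresh points from $\mathsf p$, where a leave-one-out argument controls it.

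**Contribution.** For an opponent who does not see the history, we find the worst-case minimax regret over classes of pseudo-dimension $d\ge2$ up to an absolute constant, for all $\tau$ and $T$ (Theorems 3.1 and 3.3). For $\tau\ge T$ it is $d\log(1+T/d)$, with neither the factor $e^B$ nor $\log B$. For an opponent who sees the history, we show that finite VC dimension does not suffice for any learning at all (Theorem 3.5). We also give a norm-free bound for logistic discriminators against this opponent (Theorem 3.6).

**Organization of the paper.** Section 2 defines the game and presents the algorithm. Section 3 states the regret bounds. The proofs are collected in the appendices.

**Notation.** The letter $C$ denotes absolute constants that may change from line to line, and $[N]=\{1,\dots,N\}$. A discriminator is a function $D:\mathsf X\to[0,1]$. The pseudo-dimension of a class $\mathcal D$ is the VC dimension of the sets $\{(x,r):D(x)<r\}$, $D\in\mathcal D$. The class
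$$
\mathcal L_d=\big\{D_\theta(x)=1/(1+e^{-\theta^\top x}):\theta\in\mathbb R^d\big\}
$$
on $\mathsf X=\mathbb R^d$ has pseudo-dimension $d$. Upper bounds for it apply to any feature map $\psi$ after replacing $x$ by $\psi(x)$. All spaces are standard Borel, and all classes have a jointly Borel parametrization, so maximizers can be selected in a universally measurable way.

## 2 Algorithm description

We first define the game and relate it to detection. We then introduce the basic predictor and combine several copies of it in Algorithm 2.3.

### 2.1 The contrastive game

Let
$$
F(D)=-\mathbb E_{X\sim\mathsf p}\log D(X),\qquad \varphi(D,x)=F(D)-\log\big(1-D(x)\big).
$$
This is (1) with the average replaced by its expectation. The replacement is necessary, because our learner may output any function and could make the average vanish by memorizing the history.

> **The contrastive game.**
> - The learner receives a history $X_1,\dots,X_\tau$ drawn i.i.d. from an unknown $\mathsf p$.
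> - For $t=1,\dots,T$, it chooses a discriminator $\widehat D_t$, observes a point $x_t$, and is charged $\varphi(\widehat D_t,x_t)$.

The choice of $\widehat D_t$ depends only on $H_t=(X_1,\dots,X_\tau,x_1,\dots,x_{t-1})$. Since $\varphi$ is convex in $D$, internal randomness can be averaged out. The regret against $\mathcal D$ is
$$
\mathtt{Reg}(x_{1:T})=\sum_{t=1}^T\varphi(\widehat D_t,x_t)-\inf_{D\in\mathcal D}\sum_{t=1}^T\varphi(D,x_t),
$$
taken to be $-\infty$ if the infimum is infinite. The history may be *hidden* from the opponent or *public*, which gives two minimax values:
$$
\mathfrak R^{\rm hid}_{\tau,T}(\mathcal D)=\inf_{\text{learner}}\sup_{\mathsf p}\sup_{x_{1:T}}\mathbb E\,\mathtt{Reg}(x_{1:T}),\qquad
\mathfrak R^{\rm pub}_{\tau,T}(\mathcal D)=\inf_{\text{learner}}\sup_{\mathsf p}\mathbb E\sup_{x_{1:T}}\mathtt{Reg}(x_{1:T}).
$$
The last expectation is an outer one. The first value covers every post-change process independent of the history. The second also covers, for example, a generative model trained on that history. The constant discriminator $1/2$ shows that $\mathfrak R^{\rm hid}_{\tau,T}\le\mathfrak R^{\rm pub}_{\tau,T}\le2T\log2$.

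The regret bounds the amount of evidence that a detector loses by having to learn. Define
$$
\mathrm{JS}_{\mathcal D}(\mathsf p,\mathsf q)=\tfrac12\sup_{D\in\mathcal D}\big[\mathbb E_{\mathsf p}\log(2D)+\mathbb E_{\mathsf q}\log(2-2D)\big].
$$
This is the Jensen–Shannon divergence whenever $\mathsf p/(\mathsf p+\mathsf q)\in\mathcal D$.

**Lemma 2.1.** *Let $X_1',\dots,X_T'$ be further pre-change observations, not shown to the learner, and let*
$$
M_t=\sum_{s\le t}\log\big[4\widehat D_s(X'_s)(1-\widehat D_s(x_s))\big].
$$
*Let $x_{1:T}$ be random and independent of all pre-change data.*

*(a) If the $x_t$ are i.i.d. from $\mathsf p$, then $\mathbb P(\max_tM_t\ge\mathfrak z)\le e^{-\mathfrak z}$ for all $\mathfrak z>0$.*

*(b) If $\mathsf q$ is the average of the laws of $x_1,\dots,x_T$, then $\mathbb EM_T\ge2T\,\mathrm{JS}_{\mathcal D}(\mathsf p,\mathsf q)-\sup_{x_{1:T}}\mathbb E\,\mathtt{Reg}(x_{1:T})$.*

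### 2.2 Maximum likelihood over cells

Let $\mathcal D$ have pseudo-dimension at most $d$, where $d\ge1$. For an integer $K\ge1$, put
$$
Q(s)=\frac{\lfloor Ks\rfloor+1}{K+2},\qquad\Lambda=\log(K+2),\qquad\mathcal G=\{Q\circ D:D\in\mathcal D\}.
$$
The members of $\mathcal G$ take finitely many values, all in $[e^{-\Lambda},1-e^{-\Lambda}]$. The map $Q$ is nondecreasing and right-continuous, so $\mathcal G$ has pseudo-dimension at most $d$. Since $Q(s)\ge\frac K{K+2}s$ and $1-Q(s)\ge\frac K{K+2}(1-s)$, we have
$$
F(Q\circ D)\le F(D)+2/K,\qquad\varphi(Q\circ D,x)\le\varphi(D,x)+4/K. \tag{2}
$$

Take $m\ge d$ independent marked points $\zeta_i=(Z_i,U_i)$, where $Z_i\sim\mathsf p$ and $U_i$ is an independent uniform variable on $[0,\Lambda]$. The *trace* of $D$ is the vector $(\mathbb 1\{D(Z_i)<e^{-U_i}\})_{i\le m}$. Split a nonempty subclass $\mathcal V\subseteq\mathcal G$ into *cells* $b$ of discriminators with equal traces. Define
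$$
w_t(D)=\prod_{s<t}\big(1-D(x_s)\big),\qquad
P_t^{\mathcal V}(x)=1-\frac{\sum_b\max_{D\in b}w_t(D)\big(1-D(x)\big)}{\sum_b\max_{D\in b}w_t(D)}. \tag{3}
$$
This function also takes values in $[e^{-\Lambda},1-e^{-\Lambda}]$. It is a one-sided relative of normalized maximum likelihood (Shtarkov, 1987; Roos and Rissanen, 2008). Applying maximum likelihood to the pieces of a class is an idea found in Cesa-Bianchi and Lugosi (2001).

**Lemma 2.2.** *Fix $\mathcal V$ and $x_{1:T}$.*

*(a) For every $D\in\mathcal V$,*
$$
-\sum_{t}\log\big(1-P_t^{\mathcal V}(x_t)\big)\le-\sum_t\log\big(1-D(x_t)\big)+d\log(em/d).
$$

*(b) For every $t$, there are probability weights $\pi_b$, discriminators $D_b\in\mathcal V$ and functions $\delta_b\ge0$, all depending on $\zeta$, such that*
$$
P_t^{\mathcal V}\ge\sum_b\pi_bD_be^{-\delta_b}\qquad\text{and}\qquad\mathbb E\int\sum_b\pi_b\delta_b\,\mathrm d\mathsf p\le\frac{2\Lambda d}{m}.
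$$

Thus, on the opponent's points, (3) is almost as good as the best member of $\mathcal V$. Under $\mathsf p$, it is almost as good as an ordinary mixture of members of $\mathcal V$.

### 2.3 The algorithm

We apply (3) to subclasses whose members agree on a part of the history. One such subclass would leave an extra logarithmic factor in our bound, so we average the predictions of two independent ones. The averages are then aggregated with exponential weights (Vovk, 1990).

> **Algorithm 2.3.**
> - **Input:** the class $\mathcal D$, the history and the horizon $T$.
> - **Initialization:** put $m=\min\{T,\lfloor\tau/4\rfloor\}$. If $m<d$, always predict $1/2$. Otherwise, do the following.
>   1. Set $K=\lceil m/d\rceil$. Take four disjoint blocks $S^1,S^2,Z,Y$ of $m$ points of the history, and attach marks to $Z$.
>   2. For $j=1,2$, partition $\mathcal G$ according to the values of its members on $S^j$.
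>   3. Call an *expert* a pair $e=(\mathcal V^1,\mathcal V^2)$ consisting of one part from each partition. It predicts $D_t^e=(P_t^{\mathcal V^1}+P_t^{\mathcal V^2})/2$.
>   4. Let $\rho_1$ be the uniform distribution on the experts.
> - **For** $t=1,\dots,m$, predict $\widehat D_t=\sum_e\rho_t(e)D_t^e$, observe $x_t$, and set
> $$\rho_{t+1}(e)\propto\rho_t(e)\sqrt{D_t^e(Y_t)\big(1-D_t^e(x_t)\big)}.$$
> - **Restart** after every $m$ rounds with the same blocks, forgetting the past points $x_s$.

## 3 Theoretical properties

We begin with the hidden history. Throughout this section, $n=\min\{\tau,T\}\ge1$.

**Theorem 3.1.** *If $\mathcal D$ has pseudo-dimension at most $d$, then for every $\mathsf p$ and every $x_{1:T}$, Algorithm 2.3 satisfies*
$$
\mathbb E\,\mathtt{Reg}(x_{1:T})\le C\,\frac{Td}{n}\log\Big(1+\frac nd\Big).
$$

The proof is in Appendix B. The theorem covers $\mathcal L_d$ with unbounded features, as well as nonconvex classes such as ReLU networks of fixed size with unbounded weights. By Lemma 2.1, the expected average growth of $M_t$ is at least $2\,\mathrm{JS}_{\mathcal D}(\mathsf p,\mathsf q)-C\frac dn\log(1+\frac nd)$ per round. The alarm threshold does not depend on the class.

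**Remark 3.2.** If $\mathsf p$ is known, the learner can simulate a history of length $T$ and output the expectation of its prediction. By convexity, this deterministic learner has regret at most $Cd\log(1+T/d)$ on every sequence, and hence against any adaptive opponent.

The rate of Theorem 3.1 cannot be improved, even for logistic discriminators.

**Theorem 3.3.** *For all $d\ge2$ and $\tau,T\ge1$,*
$$
\mathfrak R^{\rm hid}_{\tau,T}(\mathcal L_d)\ge\frac1{54}\,\frac{Td}{n}\log\Big(1+\frac nd\Big).
$$

The proof is in Appendix C. In particular, a history as long as the horizon is as good, up to a constant factor, as an arbitrarily longer one. A history with $2d\le\tau\le T$ costs $\Theta(\frac d\tau\log\frac\tau d)$ in every round.

**Remark 3.4.** Two features of Theorem 3.1 are necessary.

(i) *The learner must leave the class.* Let $d=2$ and let $\mathsf p$ be the point mass at the origin, so that $F(D_\theta)=\log2$ for all $\theta$. Take independent random signs $\sigma_t$ and put $s_t=\sum_{i<t}\sigma_i3^{-i}$ and $x_t=\sigma_t(1,s_t)$. Any $\widehat D_t\in\mathcal L_2$ has $-\mathbb E\log(1-\widehat D_t(x_t))\ge\log2$. For $\theta=\lambda(-s_{T+1},1)$, the corresponding terms tend to zero as $\lambda\to\infty$. Hence every proper learner has worst-case regret at least $T\log2$.

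(ii) *A $\{0,1\}$-valued class must have finite VC dimension.* Otherwise, take a shattered set of $2N$ points. Let $\mathsf p$ be uniform on a random half of it, and draw the $x_t$ uniformly from the other half. Some member of the class has zero loss. If $X'\sim\mathsf p$ is a fresh point, the total variation distance between $(H_t,X')$ and $(H_t,x_t)$ tends to zero as $N\to\infty$. Inequality (8) of Appendix C then gives $\mathfrak R^{\rm hid}_{\tau,T}=2T\log2$.

In view of Remark 3.2, one might expect a very long history to be as good as the knowledge of $\mathsf p$, even when the opponent sees it. Indeed, a long history estimates the probabilities of all sets in a VC class uniformly well. This expectation turns out to be false.

**Theorem 3.5.** *There is a class $\mathcal D^\circ$ of $\{0,1\}$-valued discriminators of VC dimension at most two such that*
$$
\mathfrak R^{\rm pub}_{\tau,T}(\mathcal D^\circ)=2T\log2\qquad\text{for all }\tau,T\ge1.
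$$

For this class the regret is $O(\log(1+T))$ if $\mathsf p$ is known, or if $T$ samples from it are hidden. With any number of public samples, the constant $1/2$ is exactly minimax. In the proof (Appendix D), the opponent fits its points to the part of the support of $\mathsf p$ that the history has missed. Each new $x_t$ then looks like a fresh draw from $\mathsf p$.

The geometry of logistic discriminators prevents such a collapse.

**Theorem 3.6.** *For all $d,\tau,T\ge1$,*
$$
\mathfrak R^{\rm pub}_{\tau,T}(\mathcal L_d)\le Cd\log(eT)\Big(1+\frac{Td\log(eT)}{\tau}\Big).
$$

The proof is in Appendix E. If $d\ge2$, $T\ge d^2$ and $\tau\ge dT\log T$, Theorems 3.3 and 3.6 give $\mathfrak R^{\rm pub}_{\tau,T}(\mathcal L_d)\asymp d\log T$. For shorter public histories, the two bounds differ by up to a factor $d$ and logarithms, and we do not know the exact rate.

Our results are information-theoretic. The learners use exponentially many experts in $d$, and we do not know whether a polynomial-time learner can match them on $\mathcal L_d$. The optimality claims concern the regret, not the detection delay for i.i.d. post-change data.

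## References

- I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen, N. Zhivotovskiy (2024). Majority-of-three: the simplest optimal learner? arXiv:2403.08831.
- J.-Y. Audibert (2007). Progressive mixture rules are deviation suboptimal. *NIPS*.
- A. Bhatt, N. Haghtalab, A. Shetty (2023). Smoothed analysis of sequential probability assignment. *NeurIPS*.
- S. Bhattacharyya, A. Ramdas (2026). Optimal distribution-free sequential change detection with conformal martingales. arXiv:2609.27179.
- B. Bilodeau, D. Foster, D. Roy (2020). Tight bounds on minimax regret under logarithmic loss via self-concordance. *ICML*.
- M. Blanchard, E. Edelman, S. Goel, S. Narayanan, J. Yu (2026). Tight mistake-abstention tradeoffs for sequential prediction under adversarial injections. arXiv:2611.28579.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36.
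- M. Braverman, G. Kol, S. Moran, R. Saxena (2019). Convex set disjointness, distributed learning of halfspaces, and LP feasibility. arXiv:1909.03547.
- N. Cesa-Bianchi, G. Lugosi (2001). Worst-case bounds for the logarithmic loss of predictors. *Machine Learning* 43.
- E. Edelman, S. Goel (2026). Reliable abstention under adversarial injections: tight lower bounds and new upper bounds. arXiv:2602.20111.
- R. El-Yaniv, M. Nisenson (2010). On the foundations of adversarial single-class classification. arXiv:1010.4466.
- D. Foster, S. Kale, H. Luo, M. Mohri, K. Sridharan (2018). Logistic regression: the importance of being improper. *COLT*.
- S. Goel, S. Hanneke, S. Moran, A. Shetty (2023). Adversarial resilience in sequential prediction via abstention. *NeurIPS*.
- D. Haussler (1995). Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69.
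- D. Haussler, N. Littlestone, M. Warmuth (1994). Predicting {0,1}-functions on randomly drawn points. *Inform. Comput.* 115.
- E. Hazan, A. Agarwal, S. Kale (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69.
- E. Hazan, T. Koren, K. Levy (2014). Logistic regression: tight bounds for stochastic and online optimization. *COLT*.
- J. Hubička, M. Konečný, J. Nešetřil (2022). All those EPPA classes. *Trans. Amer. Math. Soc.* 375.
- K. G. Larsen, C. Pabbaraju, A. Shetty (2026). Learning with monotone adversarial corruptions. Preprint.
- R. Livni, S. Singla (2026). Adversarial online classification with a preview. arXiv:2608.29503.
- E. S. Page (1954). Continuous inspection schemes. *Biometrika* 41.
- N. Puchkin, A. Goldman, K. Yakovlev, V. Dzis, U. Vinogradova (2022). Noise-contrastive online change point detection. arXiv:2206.10143.
- J. Qian, A. Rakhlin, N. Zhivotovskiy (2024). Refined risk bounds for unbounded losses via transductive priors. Preprint.
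- A. Ramdas (2026). Log-optimal two-sample testing by betting. arXiv:2611.19062.
- T. Roos, J. Rissanen (2008). On sequentially normalized maximum likelihood models. *WITMSE*.
- S. Shekhar, A. Ramdas (2021). Nonparametric two-sample testing by betting. arXiv:2112.09162.
- Yu. Shtarkov (1987). Universal sequential coding of single messages. *Probl. Inform. Transm.* 23.
- H. U. Simon (2015). An almost optimal PAC algorithm. *COLT*.
- V. Vovk (1990). Aggregating strategies. *COLT*.
- C. Wu, W. Szpankowski (2026). Tight stochastic sequential covers for general VC classes with unknown i.i.d. features. arXiv:2611.00788.
- J. Yu, M. Blanchard (2026). Distribution-free sequential prediction with abstentions. arXiv:2602.17918.

## Appendix A. Proofs of the results from Section 2

We use three classical facts here and below.

- **Sauer's lemma.** A family of VC dimension at most $d$ has at most $(k+1)^d$ traces on $k$ points, and at most $(ek/d)^d$ if $k\ge d$.
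- **Edge density** (Haussler et al., 1994). A set $V\subseteq\{0,1\}^k$ of VC dimension at most $d$ contains at most $d|V|$ *edges*, that is, unordered pairs differing in exactly one coordinate.
- **The $\varepsilon$-net theorem** (Blumer et al., 1989). Suppose a family has at most $\Pi$ traces on any $2k$ points and $k\varepsilon\ge8$. The probability that some member of measure greater than $\varepsilon$ misses $k$ i.i.d. points is at most $2\Pi\,2^{-k\varepsilon/2}$.

### A.1 Proof of Lemma 2.1

(a) Given the past, $e^{M_t-M_{t-1}}$ has mean $4a(1-a)\le1$, where $a=\int\widehat D_t\,\mathrm d\mathsf p$. Hence $e^{M_t}$ is a nonnegative supermartingale, and Ville's inequality applies.

(b) By independence, for any $D\in\mathcal D$,
$$
\mathbb EM_T=2T\log2-\mathbb E\sum_t\varphi(\widehat D_t,x_t)\ge2T\log2-\mathbb E\sum_t\varphi(D,x_t)-\sup_{x_{1:T}}\mathbb E\,\mathtt{Reg}(x_{1:T}).
$$
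It remains to take the supremum over $D$. ∎

### A.2 Proof of Lemma 2.2

(a) Let $W_t=\sum_b\max_{D\in b}w_t(D)$. Then $1-P_t^{\mathcal V}(x_t)=W_{t+1}/W_t$, so the sum telescopes. Moreover, $W_{T+1}\ge w_{T+1}(D)$, and $W_1\le(em/d)^d$ by Sauer's lemma.

(b) Write $w=w_t$. Let $D_b$ maximize $w$ over $b$, and put $w_b=w(D_b)$ and $\pi_b=w_b/W_t$. With the convention $\max\emptyset=0$, define
$$
\gamma_b(x,u)=\min\Big\{\max_{D\in b:\,D(x)<e^{-u}}w(D),\ \max_{D\in b:\,D(x)\ge e^{-u}}w(D)\Big\},\qquad
\delta_b(x)=\frac1{w_b}\int_0^\Lambda\gamma_b(x,u)\,\mathrm du.
$$
Fix $x$ and $b$. Let $D\in b$ attain the maximum in the numerator of (3), and put $\lambda=w(D)/w_b\le1$. Since $\lambda(1-D(x))\ge1-D_b(x)$, we have $D(x)\le D_b(x)$. For $-\log D_b(x)\le u<-\log D(x)$, it follows that $\gamma_b(x,u)\ge w(D)$. Hence $\delta_b(x)\ge\lambda\log(D_b(x)/D(x))$, and
$$
1-\lambda\big(1-D(x)\big)\ge(1-\lambda)D_b(x)+\lambda D(x)\ge D_b(x)^{1-\lambda}D(x)^\lambda\ge D_b(x)e^{-\delta_b(x)}.
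$$
Averaging with the weights $\pi_b$ proves the first claim.

For the second claim, add an independent marked point $\zeta_{m+1}$. Let $V\subseteq\{0,1\}^{m+1}$ be the set of traces of $\mathcal V$, and let $\omega(v)$ be the maximum of $w$ over the discriminators with trace $v$. Put $\Sigma=\sum_v\omega(v)$. Let $\Sigma_i$ be the sum of $\min\{\omega(v),\omega(v')\}$ over the edges $\{v,v'\}$ in direction $i$.

Each cell corresponds to a single trace or to an edge in direction $m+1$. Therefore $\sum_b\gamma_b(\zeta_{m+1})=\Sigma_{m+1}$ and $W_t=\Sigma-\Sigma_{m+1}\ge\Sigma/2$. This gives
$$
\mathbb E\int\sum_b\pi_b\delta_b\,\mathrm d\mathsf p=\Lambda\,\mathbb E\frac{\Sigma_{m+1}}{W_t}\le2\Lambda\,\mathbb E\frac{\Sigma_{m+1}}{\Sigma}=\frac{2\Lambda}{m+1}\,\mathbb E\frac{\sum_i\Sigma_i}{\Sigma}.
$$
The last step uses exchangeability, which holds because $w$ and $\mathcal V$ do not depend on $\zeta$. As in Haussler (1995), apply the edge density bound to $\{v:\omega(v)>r\}$ and integrate over $r>0$. This yields $\sum_i\Sigma_i\le d\Sigma$. ∎

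## Appendix B. Proof of Theorem 3.1

If $m<d$, then $n<4d$, and the trivial bound $2T\log2$ suffices. Otherwise $n/8\le m\le n$, and there are at most $2T/m$ epochs between restarts. Fix $D\in\mathcal D$ and put $D^*=Q\circ D$. By (2), replacing $D$ by $D^*$ costs at most $4m/K\le4d$ per epoch. It is therefore enough to show that, within one epoch,
$$
\mathbb E\sum_t\varphi(\widehat D_t,x_t)\le\sum_t\varphi(D^*,x_t)+Cd\log(em/d). \tag{4}
$$
Let $\mathcal V^1$ and $\mathcal V^2$ be the parts containing $D^*$, and let $\bar D_t$ be the prediction of the expert $(\mathcal V^1,\mathcal V^2)$.

*Step 1: aggregation.* A value of $Q\circ D$ is determined by comparing the value of $D$ with $K$ thresholds. By Sauer's lemma, there are at most $(emK/d)^{2d}$ experts. By the Cauchy–Schwarz inequality, the normalizing constant in the update of $\rho_t$ is at most $[\widehat D_t(Y_t)(1-\widehat D_t(x_t))]^{1/2}$. The final weight of $(\mathcal V^1,\mathcal V^2)$ is at most one, so
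$$
\sum_t\log\frac{\bar D_t(Y_t)(1-\bar D_t(x_t))}{\widehat D_t(Y_t)(1-\widehat D_t(x_t))}\le4d\log(emK/d).
$$
The point $Y_t$ is independent of $\widehat D_t$ and $\bar D_t$, and $K\le2m/d$. Taking expectations, we obtain
$$
\mathbb E\sum_t\varphi(\widehat D_t,x_t)\le\mathbb E\sum_t\varphi(\bar D_t,x_t)+Cd\log(em/d). \tag{5}
$$

*Step 2: the opponent's points.* By convexity and Lemma 2.2(a),
$$
-\sum_t\log\big(1-\bar D_t(x_t)\big)\le-\sum_t\log\big(1-D^*(x_t)\big)+d\log(em/d). \tag{6}
$$

*Step 3: the loss under $\mathsf p$.* Fix $t$. Apply Lemma 2.2(b) to $\mathcal V^j$, conditionally on $S^j$, and define
$$
h_j(x)=\sum_b\pi_b^j\,\mathbb 1\{D_b^j(x)<D^*(x)\},\qquad h=\frac{h_1+h_2}2,\qquad\Delta=\frac12\sum_{j=1}^2\sum_b\pi_b^j\delta_b^j.
$$
Suppose that $h(x)\le3/4$. Dropping the terms with $D^j_b(x)<D^*(x)$ and applying Jensen's inequality to the others, we get at $x$
$$
\bar D_t\ge D^*(1-h)e^{-\Delta/(1-h)}\ge D^*e^{-2h-4\Delta}.
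$$
If $h(x)>3/4$, then $h_1h_2\ge h_1+h_2-1>1/2$, while $\log(D^*/\bar D_t)\le\Lambda$ always holds. In both cases,
$$
\log(D^*/\bar D_t)\le2h+4\Delta+2\Lambda h_1h_2. \tag{7}
$$
We know that $\mathbb E\int\Delta\,\mathrm d\mathsf p\le2\Lambda d/m$. For the other two terms we adapt the argument of Aden-Ali et al. (2024), which builds on Simon (2015). It rests on the following lemma, proved in Appendix B.1.

**Lemma B.1.** *Let $\mathcal A$ have VC dimension at most $d$, and let $S$ consist of $m$ i.i.d. points from $\mathsf p$. For every measurable set $R$,*
$$
\mathbb E\sup\{\mathsf p(A\cap R):A\in\mathcal A,\ A\cap S=\emptyset\}\le C\frac dm\log\Big(e+\frac{m\,\mathsf p(R)}d\Big).
$$

The sets $\{x:G(x)<D^*(x)\}$, $G\in\mathcal G$, form a family of VC dimension at most $d$. Those with $G\in\mathcal V^j$ miss $S^j$. Given $\zeta$, the functions $h_1$ and $h_2$ are i.i.d. Their conditional mean $g$ therefore satisfies
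$$
\int_Rg\,\mathrm d\mathsf p\le C\frac dm\log\Big(e+\frac{m\,\mathsf p(R)}d\Big)\qquad\text{for every }R.
$$
The choice $R=\mathsf X$ gives $\mathbb E\int h\,\mathrm d\mathsf p\le C\frac dm\log(em/d)$.

Now take $R=\{g>s\}$ with $0<s<1$, and put $y=m\,\mathsf p(R)/d$. Then $sy\le C\log(e+y)$. Since $\log(e+y)\le2y^{1/3}$ for $y\ge1$, we get $y\le Cs^{-3/2}$. Consequently,
$$
\mathbb E\Big[\int h_1h_2\,\mathrm d\mathsf p\,\Big|\,\zeta\Big]=\int g^2\,\mathrm d\mathsf p=\int_0^12s\,\mathsf p(g>s)\,\mathrm ds\le C\frac dm.
$$
Since $\Lambda\le C\log(em/d)$, inequality (7) yields $\mathbb EF(\bar D_t)\le F(D^*)+C\frac dm\log(em/d)$. Summing over at most $m$ rounds and using (5) and (6), we obtain (4). ∎

### B.1 Proof of Lemma B.1

Let $r=\mathsf p(R)>0$, and condition on the number $k$ of points of $S$ in $R$. Apply the $\varepsilon$-net theorem to $\mathsf p(\cdot\mid R)$ and integrate the tail. This bounds the conditional expectation of the supremum by $Crd\log(e+k/d)/(k+1)$; for $k\le d$ the bound is trivial.

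Let $k'\sim\mathrm{Bin}(m+1,r)$. Then $r\,\mathbb P(k=j)/(j+1)=\mathbb P(k'=j+1)/(m+1)$. Hence the expectation is at most $\frac{Cd}{m+1}\mathbb E\log(e+k'/d)$, and Jensen's inequality completes the proof. ∎

## Appendix C. Proof of Theorem 3.3

For $a,b>0$, let
$$
I(a,b)=\min_{0<s<1}\big[-a\log s-b\log(1-s)\big]=a\log(1+b/a)+b\log(1+a/b).
$$
Suppose the laws of $\xi$ and $\xi'$ are within total variation distance $\varepsilon$. Integrating over their common part, we get, for any $[0,1]$-valued function $s$,
$$
\mathbb E\big[-a\log s(\xi)-b\log(1-s(\xi'))\big]\ge(1-\varepsilon)\,I(a,b). \tag{8}
$$
We also need a sequence that stays below a number $z$, although each of its terms can be mistaken for $z$.

**Lemma C.1.** *For every integer $R\ge3$, there are random integers $z,z_1,\dots,z_T$ with $1\le z_t<z\le2R^{T+1}$ such that, for each $t$, the laws of $(z_1,\dots,z_{t-1},z_t)$ and $(z_1,\dots,z_{t-1},z)$ are within total variation distance $1/(R-1)$.*

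The proof is in Appendix C.1. Put $k=\lfloor d/2\rfloor\ge d/3$, and let $\mathbf e_i$ be the standard basis vectors. We describe two random instances. In both, $x_{1:T}$ is independent of the history given $\mathsf p$, so a lower bound on the average regret is a lower bound on $\mathfrak R^{\rm hid}_{\tau,T}$.

*The case $\tau\le T$.* Write $\langle j,y\rangle=\mathbf e_{2j-1}+y\,\mathbf e_{2j}$ and $\alpha=1/(2\max\{\tau,k\})$. Take independent copies $(z^j,z^j_1,\dots,z^j_T)$, $j\in[k]$, of the vector from Lemma C.1 with $R=3$. Let $\mathsf p$ put mass $\alpha$ on each $\langle j,z^j\rangle$ and the remaining mass on $\langle1,3^{T+2}\rangle$. Let $x_t=\langle j_t,z_t^{j_t}\rangle$, where the $j_t$ are independent and uniform on $[k]$.

Choose $\theta$ with $\theta^\top\langle j,y\rangle=\lambda(y-z^j+1/2)$ and let $\lambda\to\infty$. This shows that the infimum in the regret is zero.

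Let $E_j$ be the event that the history misses $\langle j,z^j\rangle$. It has probability at least $1/2$ and is independent of all the copies. On $E_j$, the prediction $\widehat D_t$ depends on the $j$-th copy only through $z_1^j,\dots,z_{t-1}^j$. By (8) with $\varepsilon=1/2$,
$$
\mathbb E\varphi(\widehat D_t,x_t)\ge\sum_{j=1}^k\mathbb E\,\mathbb 1_{E_j}\Big[-\alpha\log\widehat D_t(\langle j,z^j\rangle)-\frac1k\log\big(1-\widehat D_t(\langle j,z_t^j\rangle)\big)\Big]\ge\frac k4I(\alpha,1/k).
$$
The right-hand side is at least $\frac{k\alpha}4\log(1+\frac1{k\alpha})$. This equals $\frac k{8\tau}\log(1+2\tau/k)$ if $\tau\ge k$, and $\frac18\log3$ otherwise. Both values are at least $\frac d{24\tau}\log(1+\tau/d)$.

*The case $\tau>T$.* Let $\mathsf p$ be uniform on $\mathbf e_1,\dots,\mathbf e_{2k}$, and let $\omega_1,\dots,\omega_k$ be i.i.d. uniform on $(0,1)$. Draw the $x_t$ independently, with probability $q_{2j-1}=\omega_j/k$ for $\mathbf e_{2j-1}$ and $q_{2j}=(1-\omega_j)/k$ for $\mathbf e_{2j}$.

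The class realizes all $(0,1)$-valued functions on these points. Hence the expected infimum is at most $T\,\mathbb E\sum_iI(\frac1{2k},q_i)$. The learner's expected loss in round $t$ is at least $\mathbb E\sum_iI(\frac1{2k},\mathbb E[q_i\mid H_t])$. For $a=1/(2k)$ and $b\le1/k$, we have $\partial_b^2I(a,b)=-a/(b(a+b))\le-k/3$. The expected regret in round $t$ is thus at least
$$
\frac k6\sum_{i=1}^{2k}\mathbb E\,\mathrm{Var}(q_i\mid H_t)=\frac13\,\mathbb E\,\mathrm{Var}(\omega_1\mid H_t)=\frac13\,\mathbb E\frac1{6(N_t+2)}\ge\frac{k}{18(t-1+2k)}.
$$
Here $N_t\sim\mathrm{Bin}(t-1,1/k)$ counts the past visits to $\{\mathbf e_1,\mathbf e_2\}$. The sum over $t$ is at least $\frac k{18}\log(1+\frac T{2k})\ge\frac d{54}\log(1+\frac Td)$. ∎

### C.1 Proof of Lemma C.1

Let $z$ be uniform on $\{R^{T+1}+1,\dots,2R^{T+1}\}$, and let $\xi_t$ be uniform on $[R^{T+1-t}]$, all independent. Put $z_t=z-\xi_t$. The two vectors in the lemma are the images of
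$$
(z-\xi_t,\ \xi_1-\xi_t,\ \dots,\ \xi_{t-1}-\xi_t)\qquad\text{and}\qquad(z,\ \xi_1,\ \dots,\ \xi_{t-1})
$$
under the same map $(u,u_1,\dots,u_{t-1})\mapsto(u-u_1,\dots,u-u_{t-1},u)$. A shift by $\xi$ changes the uniform law on $L$ consecutive integers by at most $\xi/L$ in total variation. Conditioning on $\xi_t$ and summing over the coordinates, we bound the distance by $\sum_{i\ge1}R^{-i}=1/(R-1)$. ∎

## Appendix D. Proof of Theorem 3.5

*The class.* Let $\Omega=\{0,1\}^{\mathbb N}$, with the fair coin measure and coordinatewise addition $\oplus$ modulo two. A point of $\mathsf X=\mathbb N\times\Omega^{\mathbb N}$ is a pair $y=(v,f)$, consisting of a *name* $v$ and a *table* $f:\mathbb N\to\Omega$. The *message* of two points is
$$
\mathrm{msg}\big((v,f),(v',f')\big)=f(v')\oplus f'(v).
$$
This is a one-time pad. Similar pairwise valuations are used in model theory (Hubička et al., 2022).

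For points $y_i=(v_i,f_i)$, define a string $\mathrm{code}(y_1,\dots,y_l)\in\Omega$ as follows. Write the $r$-th bit of $f_i(v)$ at position $2^r3^v5^i$, ones at the positions $7^i11^{v_i}$, and zeros elsewhere. This map is injective. For fixed $l$ and fixed names, the $r$-th bit of the code depends only on table bits of index less than $r$.

Call $(y_1,\dots,y_l)$ a *chain* if its names are distinct and
$$
\mathrm{msg}(y_i,y_j)=\mathrm{code}(y_1,\dots,y_{j-1})\qquad\text{for all }i<j.
$$
Let $\mathcal D^\circ$ consist of the functions that vanish on the points of a chain and equal one elsewhere.

Suppose a chain contains three points $y,y',y''$ in this order. Then $\mathrm{msg}(y',y'')$ encodes a sequence containing $y$. By injectivity, this sequence is an initial segment of every chain that contains $y'$ and $y''$. So no chain contains $y'$ and $y''$ without $y$, and no three points are shattered.

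*The random instance.* Given a chain $(y_1,\dots,y_l)$ and an unused name $v$, a *random successor* with name $v$ is a point $(v,f)$ such that
$$
f(v_i)=f_i(v)\oplus\mathrm{code}(y_1,\dots,y_l),\qquad i\le l.
$$
Its other entries, which we call *free*, are independent and uniform. Appending it gives a chain again.

Take $z,z_1,\dots,z_T$ from Lemma C.1. Put $L=2R^{T+1}$ and fix $N>\tau+L$. The instance is generated as follows.

1. Draw $a_1,\dots,a_\tau$ independently and uniformly from $[N]$. Draw $v_1,\dots,v_L$ uniformly without replacement from the remaining names in $[N]$.
2. Let $y_1$ have name $v_1$ and a uniform table. For $2\le j\le L$, let $y_j$ be a random successor of $(y_1,\dots,y_{j-1})$ with name $v_j$. Steps 1 and 2 are independent of $(z,z_1,\dots,z_T)$.
3. Let $\Gamma=[N]\setminus\{a_1,\dots,a_\tau,v_1,\dots,v_{z-1}\}$. For $v\in\Gamma$, let $u_v$ be conditionally independent random successors of $(y_1,\dots,y_{z-1})$ with names $v$. For $v\in[N]\setminus\Gamma$, let $u_v$ have name $v$ and a fresh uniform table.
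4. Let $\mathsf p$ be uniform on $\{u_1,\dots,u_N\}$. Set $X_i=u_{a_i}$ and $x_t=y_{z_t}$.

The points of the history are generated differently from most of the support. Nevertheless, the history is a legitimate sample from $\mathsf p$, as we prove in Appendix D.1.

**Lemma D.1.** *Given $\mathsf p$, the points $X_1,\dots,X_\tau$ are i.i.d. from $\mathsf p$.*

It follows that, for any learner, $\sup_{\mathsf p}\mathbb E\sup_{x_{1:T}}\mathtt{Reg}(x_{1:T})$ is at least the expected regret on this instance.

*The loss of the class.* The chain $(y_1,\dots,y_{z-1})$ contains every $x_t$. Almost surely it contains no $u_v$, because the points $u_{v_i}$, $i<z$, have fresh tables. The corresponding discriminator has zero loss.

*The loss of the learner.* Let $X'=u_{a'}$, where $a'$ is an independent uniform name in $[N]$. Condition on the history, on $(z,z_1,\dots,z_T)$ and on $(y_1,\dots,y_{z-1})$. The event $a'\in\Gamma$ has probability at least $1-(\tau+L)/N$. Given this event, $X'$ is a random successor with a name uniform on $\Gamma$, which is exactly the conditional law of $y_z$. So $(H_t,X')$ and $(H_t,y_z)$ are within total variation distance $(\tau+L)/N$.

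The history and $(y_1,\dots,y_L)$ are jointly independent of $(z,z_1,\dots,z_T)$. By Lemma C.1, the pairs $(H_t,y_z)$ and $(H_t,x_t)$ are within distance $1/(R-1)$. Now (8) with $a=b=1$ gives
$$
\mathbb E\varphi(\widehat D_t,x_t)=\mathbb E\big[-\log\widehat D_t(X')-\log(1-\widehat D_t(x_t))\big]\ge\Big(1-\frac{\tau+L}N-\frac1{R-1}\Big)\,2\log2.
$$
Letting $N\to\infty$ and then $R\to\infty$, we obtain $\mathfrak R^{\rm pub}_{\tau,T}(\mathcal D^\circ)\ge2T\log2$. The constant discriminator $1/2$ gives the reverse inequality. ∎

### D.1 Proof of Lemma D.1

Condition on $z$ and on all the names $a_i$ and $v_j$. Let $\mathcal F_r$ be generated by the first $r$ bits of all free entries of $y_1,\dots,y_{z-1}$. By induction on $j$, the first $r$ bits of every entry of $y_j$, $j<z$, are $\mathcal F_r$-measurable. Hence the $r$-th bit of $c=\mathrm{code}(y_1,\dots,y_{z-1})$ is $\mathcal F_{r-1}$-measurable.

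The entries of $u_1,\dots,u_N$ that are not freshly drawn are $f_i(v)\oplus c$, with $i<z$ and $v\in\Gamma$. The strings $f_i(v)$ here are distinct free entries. Therefore the $r$-th bits of the strings $f_i(v)\oplus c$ are $\mathcal F_r$-measurable, and they are independent and fair given $\mathcal F_{r-1}$.

It follows that the tables of $u_1,\dots,u_N$ are independent and uniform, whatever the values we conditioned on. In particular, $(u_1,\dots,u_N)$ is independent of $(a_1,\dots,a_\tau)$, which proves the claim. ∎

## Appendix E. Proof of Theorem 3.6

We may assume that $\tau,T\ge2$ and $d\le T$, since otherwise the bound $2T\log2$ suffices. Put $K=T$, $\Lambda=\log(T+2)$ and $m=\min\{\lfloor\tau/2\rfloor,T^3\}$. It is enough to prove the bound
$$
C\big(d\Lambda+Td^2\Lambda^2/m\big). \tag{9}
$$
For the same reason, we may assume that $d^2\Lambda^2/m$ is below a small absolute constant. We use two lemmas, proved in Appendices E.1 and E.2.

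**Lemma E.1.** *From $m$ i.i.d. points drawn from $\mathsf p$, one can build a family $\mathcal E$ of discriminators with values in $[e^{-\Lambda},1-e^{-\Lambda}]$ and $\log|\mathcal E|\le Cd\Lambda$ that has the following property with probability at least $1-1/T$. For every $\theta\in\mathbb R^d$, some $D\in\mathcal E$ satisfies*
$$
D\le Q\circ D_\theta\ \text{ everywhere},\qquad F(D)\le F(Q\circ D_\theta)+Cd^2\Lambda^2/m.
$$

**Lemma E.2.** *Let $D_1,\dots,D_N$ be fixed discriminators with values in $[e^{-\Lambda},1-e^{-\Lambda}]$. Let $\varepsilon=C_0\Lambda\log(NT)/m\le1$, where $C_0$ is a large absolute constant. There is a learner that uses $m$ i.i.d. points from $\mathsf p$, predicts in the same range, and satisfies the following with probability at least $1-1/T$. For all $x_{1:T}$ and all $b$ with $F(D_b)\le4$,*
$$
\sum_t\big[\varphi(\widehat D_t,x_t)-\varphi(D_b,x_t)\big]\le C\log N+2T\varepsilon.
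$$

Build $\mathcal E$ from one block of the history, and run the learner of Lemma E.2 on $\mathcal E$ with another block. A parameter with $F(D_\theta)>2\log2$ is worse than $\theta=0$ and can be ignored. For any other $\theta$, by (2), the discriminator $D$ from Lemma E.1 has $F(D)\le4$ and
$$
\varphi(D,x)\le\varphi(D_\theta,x)+4/T+Cd^2\Lambda^2/m\qquad\text{for all }x.
$$
Hence, with probability at least $1-2/T$, the regret on every sequence is bounded by (9). On the remaining event it is at most $2T\Lambda$, which adds at most $4\Lambda$ to the expectation. ∎

### E.1 Proof of Lemma E.1

We adapt the construction of containers for halfspaces by Braverman et al. (2019). Let $s_l=\log(l/(K-l))$ for $l\in[K-1]$. For $u\in\mathbb R^{d+1}$, define
$$
G_u(x)=\frac{1+\#\{l:u^\top(x,-s_l)\ge0\}}{K+2},\qquad\text{so that }G_{(\theta,1)}=Q\circ D_\theta.
$$
Let $Z_1,\dots,Z_m$ be the sample. Let $\mathcal N$ consist of all vectors $(Z_i,-s_l)$ and the $d+1$ basis vectors. Consider the cones obtained by imposing, for each $a\in\mathcal N$, one of the conditions $u^\top a\ge0$, $u^\top a\le0$ or $u^\top a=0$. They are closed and contain no line. Fix a nonzero vector $g(\Gamma)$ in each such cone $\Gamma\ne\{0\}$.

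Given $u_0=(\theta,1)$, let $\Gamma_0$ impose $u^\top a\ge0$ if $u_0^\top a\ge0$, and $u^\top a\le0$ otherwise. Suppose that $u_j\in\Gamma_j\ne\{0\}$, and put $g_j=g(\Gamma_j)$. Take the largest $\lambda_j\ge0$ for which $u_{j+1}=u_j-\lambda_jg_j\in\Gamma_j$. It is finite, and some $a_j\in\mathcal N$ satisfies $u_{j+1}^\top a_j=0\ne g_j^\top a_j$. The cone $\Gamma_{j+1}=\Gamma_j\cap a_j^\perp$ contains $u_{j+1}$ and has smaller dimension. After at most $d+1$ steps we reach $\{0\}$, so that $u_0=\sum_j\lambda_jg_j$.

Put $D=\min_jG_{g_j}$, and let $\mathcal E$ consist of all discriminators obtained in this way. Each is determined by $\Gamma_0$ and the list of the $a_j$. By Sauer's lemma, $|\mathcal E|\le(|\mathcal N|+1)^{2(d+1)}$, so $\log|\mathcal E|\le Cd\Lambda$.

Each $g_j$ lies in $\Gamma_0$ and thus has a nonnegative last coordinate. Hence the sets $\{l:g_j^\top(x,-s_l)\ge0\}$ are initial segments of $[K-1]$. Every $l$ in the shortest of them satisfies $u_0^\top(x,-s_l)\ge0$. This proves that $D\le G_{u_0}$.

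By the definition of $\Gamma_0$, the sets $\{G_{g_j}<G_{u_0}\}$ miss the sample. The sets $\{G_g<G_u\}$, with $g,u\in\mathbb R^{d+1}$, have at most $(2mK+1)^{2(d+1)}$ traces on $2m$ points. By the $\varepsilon$-net theorem, with probability at least $1-1/T$, all of them that miss the sample have measure at most $Cd\Lambda/m$. Then $\mathsf p(D<G_{u_0})\le Cd^2\Lambda/m$. Since $\log(G_{u_0}/D)\le\Lambda$, the claim follows. ∎

### E.2 Proof of Lemma E.2

The opponent now sees the sample $Y_1,\dots,Y_m$, so its points cannot serve as fresh observations. Instead, we offset the estimation error by the gain from averaging two discriminators, in the spirit of Audibert (2007).

Let $\kappa(u)=\log\cosh(u/2)$. This function is convex, and it satisfies $0\le\kappa(u)\le|u|/2$ and $u^2\le C(1+|u|)\kappa(u)$. Put
$$
\ell_a=-\log D_a,\qquad F_a=F(D_a),\qquad J_{ab}=\int\kappa(\ell_a-\ell_b)\,\mathrm d\mathsf p.
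$$
Let $\widehat F_a$ and $\widehat R_{ab}$ be the sample means of $\ell_a$ and of $\ell_a-\ell_b+\kappa(\ell_a-\ell_b)/8$. These two functions are bounded by $2\Lambda$ in absolute value, and their second moments are at most $\Lambda F_a$ and $C\Lambda J_{ab}$. By Bernstein's inequality and the union bound, with probability at least $1-1/T$, for all $a$ and $b$,
$$
|\widehat F_a-F_a|\le F_a/2+\varepsilon,\qquad F_a-F_b-\varepsilon\le\widehat R_{ab}\le F_a-F_b+J_{ab}/4+\varepsilon. \tag{10}
$$
The learner discards all indices with $\widehat F_a>7$, and predicts $1/2$ if none remain. Starting from uniform weights on the others, it sets
$$
\widehat D_t=\sum_b\rho_t(b)D_b,\qquad y_b=\sum_a\rho_t(a)\widehat R_{ab},\qquad\rho_{t+1}(b)\propto\rho_t(b)\big[e^{y_b}(1-D_b(x_t))\big]^\eta,
$$
where $\eta\le1/40$ is a small absolute constant.

The rest of the proof is deterministic on the event (10). All indices with $F_b\le4$ are kept, and all kept indices have $F_a\le16$ and $J_{ab}\le16$. Fix $t$ and write
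$$
\rho=\rho_t,\qquad\bar F=\sum_a\rho_aF_a,\qquad J_b=\sum_a\rho_aJ_{ab},\qquad\bar J=\sum_b\rho_bJ_b.
$$
We have $-\log\frac{D_a+D_b}2=\frac{\ell_a+\ell_b}2-\kappa(\ell_a-\ell_b)$ and $\widehat D_t=\sum_{a,b}\rho_a\rho_b\frac{D_a+D_b}2$. By convexity,
$$
F(\widehat D_t)\le\bar F-\bar J. \tag{11}
$$

Put $r_b=\bar F-F_b+J_b/4$. Then $y_b\le r_b+\varepsilon$, $|r_b|\le20$ and $\sum_b\rho_br_b=\bar J/4$. Jensen's inequality gives $(F_a-F_b)^2\le C\kappa(F_a-F_b)\le CJ_{ab}$, and also $J_b^2\le16J_b$. Hence $\sum_b\rho_br_b^2\le C\bar J$. Using $e^u\le1+u+u^2$ for $|u|\le1$, we obtain, for $\eta$ small enough,
$$
\log\sum_b\rho_be^{2\eta y_b}\le2\eta\varepsilon+\frac{\eta\bar J}2+C\eta^2\bar J\le2\eta(\bar J+\varepsilon).
$$
By concavity, $\sum_b\rho_b(1-D_b(x_t))^{2\eta}\le(1-\widehat D_t(x_t))^{2\eta}$. Together with the Cauchy–Schwarz inequality and (11), these two bounds show that the normalizing constant of the update is at most
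$$
\big[e^{\bar F-F(\widehat D_t)+\varepsilon}\big(1-\widehat D_t(x_t)\big)\big]^\eta.
$$
By (10), $y_b\ge\bar F-F_b-\varepsilon$. Therefore
$$
\log\frac{\rho_{t+1}(b)}{\rho_t(b)}\ge\eta\big[\varphi(\widehat D_t,x_t)-\varphi(D_b,x_t)-2\varepsilon\big].
$$
The sum of the left-hand sides over $t$ is at most $\log N$, which proves the lemma. ∎
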